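# Sparse Projections Below the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how sparse a projection matrix can be if every $x\in\mathbb R^n$ must be recovered with Euclidean error $O(\sigma_k(x)/\sqrt k)$, where $\sigma_k(x)$ is the $\ell_1$ error of the best $k$-term approximation. When $n$ is much larger than the number of samples, known matrices with this guarantee have $\Omega(\sqrt k)$ non-zeros per column. We break this barrier by a polynomial factor. Let $k=\lceil n^\theta\rceil$, with $\theta\in(0,1)$ fixed and $n$ large. For every fixed $0<\beta\le0.07$, we construct matrices with at most $k^{1+4\beta}$ rows and $k^{1/2-\beta}$ non-zeros per column for which basis pursuit achieves the guarantee. With $k^{O(1)}$ rows, $k^{0.35}$ non-zeros per column suffice. For any fixed $\delta>0$ and sufficiently small $\theta$, $n^\delta$ rows and $k^{0.21}$ non-zeros per column suffice. The constructions are deterministic, take polynomial time, and tolerate $\ell_1$-bounded noise. For $n$ polynomial in $1/\varepsilon$, they also give deterministic point queries with error $\varepsilon\|x\|_1$ and polynomially fewer than $1/\varepsilon$ non-zeros per column. In all our constructions the number of rows exceeds the optimal $O(k\log(n/k))$.

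**Index Terms**—Compressed sensing, sparse projections, uniform recovery, point queries, permanents

## I. INTRODUCTION

The transform coefficients of an image decay, but they are rarely exactly sparse. A useful sensing scheme should therefore recover every $x\in\mathbb R^n$ from $y=Px$ with an error controlled by its small coefficients:

$$\|\hat x-x\|_2\le C\,\frac{\sigma_k(x)}{\sqrt k},\qquad \sigma_k(x)=\min_{\|x'\|_0\le k}\|x-x'\|_1. \tag{1}$$

Dense Gaussian matrices achieve (1) with $O(k\log(n/k))$ rows [2], [3]. However, every coefficient then contributes to every sample. The cost of encoding or updating a coefficient is governed by the *column weight* of $P$, the largest number of non-zeros in a column.

Moghadam and Radha [1] combined sparse rows with dense rows and asked for the best mixture. Their scheme treats exactly sparse signals. We consider the question behind it for compressible signals: how much of the work of dense rows can sparse rows do? As in [1], we work in the basis in which the signal is compressible.

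Expander matrices have logarithmic column weight, but they control only the $\ell_1$ error [4]. An $m\times n$ matrix with the restricted isometry property needs column weight $\Omega(\min\{k,n/m\})$ [5], [6]. Between these lies the *point query* problem, which is to estimate every $x_i$ to within $\varepsilon\|x\|_1$. Guarantee (1) solves it with $\varepsilon=O(1/\sqrt k)$. The standard solution uses matrices of coherence $\varepsilon$ [7], and these need column weight $\Omega(1/\varepsilon)$ when $n\gg m$ [6].

This suggests that $\sqrt k$ is the least column weight compatible with (1). Smaller weights are known when $k$ is proportional to $n$ [8], although random sparse matrices have limitations even there [9]. For $n\ge m^2$, we know of no earlier construction with weight $o(\sqrt k)$. Section IV proves that the barrier does hold for two natural classes of schemes, one of which consists of sparse-dense hybrids.

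We show that the barrier fails for general matrices. For $k=\lceil n^\theta\rceil$ with $\theta$ fixed, an arbitrarily small polynomial increase in the number of rows buys a polynomial reduction in column weight. For example, $k^{1.28}$ rows allow weight $k^{0.43}$. A second construction reaches weight $k^{0.21}$ with $n^\delta$ rows, when $\theta$ is small in terms of $\delta$.

The gain comes from cancellation. Two columns that share a row interfere with each other. Our solver cancels this interference using samples to which the queried coefficient never contributed. To make this possible, we label each column by a partition and use the signs in Glynn's formula for the permanent [10]. The remaining interference is a normalized count of perfect matchings, and this count is much smaller than the reciprocal of the column weight.

We were guided by the use of cancellation in matrix non-rigidity [11]. The matching estimates adapt known methods: those of [12], [13] for graphs of large girth, and the entropy method of [14], [15] for hypergraphs. The passage from point queries to (1) uses the isolation technique of [16], [17] and the null-space argument of [18].

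Section II describes the matrices and the solver, and Section III states their guarantees. Section IV compares them with conventional and hybrid projections, and Section V concludes. All proofs are in the Appendix.

## II. SPARSE PROJECTIONS INDEXED BY PARTITIONS

We write $[n]=\{1,\dots,n\}$. The vector $x_J$ agrees with $x$ on $J$ and is zero elsewhere, and $\mathbf 1_z$ is the unit vector indexed by $z$. The symbols $\log$ and $\ln$ denote binary and natural logarithms.

An **$(n,m,s,\varepsilon)$-design** is an $m\times n$ matrix $A$ together with *witnesses* $w_1,\dots,w_n\in[-1,1]^m$. Each column $a_i$ has exactly $s$ non-zeros, all equal to $\pm1/s$, and

$$\langle w_i,a_i\rangle=1,\qquad |\langle w_i,a_{i'}\rangle|\le\varepsilon\quad(i'\ne i). \tag{2}$$

### A. Projection Matrices

**First family.** Fix integers $u\ge2$ and $D\ge1$, and put $d=uD$. Rows are indexed by $z\in\{\pm1\}^d$. A column is labelled by a partition $\mathcal P$ of $[d]$ into $D$ numbered blocks of size $u$.

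For $\xi\in\{\pm1\}^D$, let $z(\xi)$ take the value $\xi_l$ throughout block $l$. A *transversal* of $\mathcal P$ is a set containing exactly one element of each block. Define

$$a_{\mathcal P}=2^{-D}\sum_{\xi}\xi_1\cdots\xi_D\,\mathbf 1_{z(\xi)},\qquad w_{\mathcal P}(z)=u^{-D}\sum_{T}\prod_{i\in T}z_i, \tag{3}$$

where $T$ runs over the transversals of $\mathcal P$.

**Second family.** Fix integers $j\ge2$ and $D\ge1$, and now put $d=D^j$. Rows are indexed by words

$$z\in\big(\{\pm1\}^j\times[4^j]\big)^d.$$

A column is labelled by a pair $(\phi,F)$. Here $\phi=(\phi_1,\dots,\phi_j):[d]\to[D]^j$ is a bijection, and $F:[d]\times\{\pm1\}^j\to[4^j]$ is any map. For $\xi\in\{\pm1\}^{[j]\times[D]}$, put

$$\xi^i=(\xi_{1,\phi_1(i)},\dots,\xi_{j,\phi_j(i)}),\qquad z(\xi)_i=\big(\xi^i,F(i,\xi^i)\big).$$

A *cover* of $\phi$ is a $D$-element set $T\subseteq[d]$ on which every $\phi_c$ is injective. There are $(D!)^{j-1}$ covers. Let $f_i(\omega,b)$ equal $\omega_1\cdots\omega_j$ if $b=F(i,\omega)$, and zero otherwise. Define

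$$a_{\phi,F}=2^{-jD}\sum_\xi\Big(\prod_{c,l}\xi_{c,l}\Big)\mathbf 1_{z(\xi)},\qquad w_{\phi,F}(z)=\frac1{(D!)^{j-1}}\sum_T\prod_{i\in T}f_i(z_i), \tag{4}$$

where $T$ runs over the covers of $\phi$.

In both families $\xi\mapsto z(\xi)$ is injective, so the column weights are $2^D$ and $2^{jD}$ respectively. All witnesses take values in $[-1,1]$.

**Proposition 1.** *In the first family, $\langle w_{\mathcal P},a_{\mathcal Q}\rangle$ is $u^{-D}$ times the number of common transversals of $\mathcal P$ and $\mathcal Q$. In the second family,*

$$\langle w_{\phi,F},a_{\phi',F'}\rangle=\frac1{(D!)^{j-1}}\sum_T\prod_{i\in T}\rho_i, \tag{5}$$

*where $T$ runs over the common covers of $\phi$ and $\phi'$, and $\rho_i$ is the fraction of $\omega\in\{\pm1\}^j$ with $F(i,\omega)=F'(i,\omega)$. In particular, each witness has inner product one with its own column.*

### B. Solver

For any design and any noise vector $v$, condition (2) gives

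$$|x_i-\langle w_i,Ax+v\rangle|\le\varepsilon\|x\|_1+\|v\|_1. \tag{6}$$

Thus a design answers point queries for all signals at once.

To obtain (1), we apply designs to overlapping subsets of the coefficients. Let $K$ be the least power of two with $K\ge16(2\log K+1)^2k$. Then $K=O(k\log^2(2k))$, and we assume $K\le n$. For each $t=1,2,4,\dots,K/2$, choose:

- a family $\mathcal J_t$ of subsets of $[n]$, such that each index lies in at most $\Delta_t$ members and each $t$-element set meets at least $\Delta_tt/2$ members;
- an $(n,m_t,s_t,\varepsilon_t)$-design $A_t$ with $\varepsilon_t\le\sqrt{t/K}$.

Let $P_tx=(\Delta_t^{-1}A_tx_J)_{J\in\mathcal J_t}$, and form $P$ by stacking the $P_t$. Given $y=Px+v$ with $\|v\|_1\le\nu$, the solver is the linear program

$$\hat x\in\arg\min\{\|x'\|_1:\ \|Px'-y\|_1\le\nu\}. \tag{7}$$

## III. ANALYSIS OF THE SOLVER

We first find finite designs with many columns. Put

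$$E_u=(u-1)\log\frac u{u-1}.$$

Then $E_2=1$, $E_3=1.1699\ldots$, and $E_u\to1/\ln2$ as $u\to\infty$.

**Lemma 1.** *Fix integers $u\ge2$ and $C\ge1$, and fix $\eta>0$. For all large $D$, the first family contains a*

$$\big(2^{CD},\ 2^{uD},\ 2^D,\ 2^{-(E_u-\eta)D}\big)\text{-design}.$$

For $u=3$, the weight is $2^D$ while the interference is about $(4/9)^D$. This already breaks the barrier.

**Lemma 2.** *Fix integers $C\ge1$ and $j$ with $2^j\ge9C$. For all large $D$, with $m=2^{3jD^j}$, the second family contains an*

$$\Big(m^C,\ m,\ 2^{jD},\ \big(25C(2e)^{-j}\big)^D\Big)\text{-design}.$$

Kronecker products turn one finite design into an explicit infinite family.

**Lemma 3.** *Fix an $(N,m_0,s_0,\varepsilon_0)$-design with $0<\varepsilon_0<1$, and fix $\gamma\in(0,1)$. For $\varepsilon\in(0,1)$, put*

$$L=\left\lceil\frac{\log(1/\varepsilon)}{(1-\gamma)\log(1/\varepsilon_0)}\right\rceil.$$

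*For every $n\le(N^\gamma/2)^L$, an $(n,m_0^L,s_0^L,\varepsilon)$-design can be computed deterministically in time polynomial in $1/\varepsilon$.*

Put $\alpha_*=1/(2\log(2e))=0.2046\ldots$. In the theorems below, implied constants and running-time exponents depend on the fixed parameters.

**Theorem 1 (point queries).** *In each case below, for every $\varepsilon\in(0,1)$ and $n\le\varepsilon^{-C}$, an $(n,m,s,\varepsilon)$-design can be computed deterministically in time polynomial in $1/\varepsilon$.*

*(a) For any fixed $C\ge1$, $u\ge2$ and $\eta>0$, one can take $s=O(\varepsilon^{-1/E_u-\eta})$ and $m=s^u$.*

*(b) For any fixed $\alpha>\alpha_*$, $\delta>0$ and $C\ge C_0(\alpha,\delta)$, one can take $s=O(\varepsilon^{-2\alpha})$ and $m=O(\varepsilon^{-\delta C})$.*

**Lemma 4.** *For the matrix $P$ of Section II-B, every $x$, and every $v$ with $\|v\|_1\le\nu$, each solution of (7) satisfies*

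$$\|\hat x-x\|_2\le\frac{\sigma_k(x)}{\sqrt k}+8\nu. \tag{8}$$

**Theorem 2 (recovery of compressible signals).** *Fix $\theta\in(0,1)$ and let $k=\lceil n^\theta\rceil$. In each case below, for all large $n$, a deterministic polynomial-time algorithm constructs a matrix $P$ with at most $m$ rows and column weight at most $s$. For this matrix, (8) holds for every $x\in\mathbb R^n$ and every $\|v\|_1\le\nu$.*

1. *$s=k^{1/2-\beta}$ and $m=k^{1+4\beta}$, for any fixed $0<\beta\le0.07$.*
2. *$s=k^\alpha$ and $m=k^\mu$, for any fixed $\alpha>(\ln2)/2=0.3465\ldots$, where $\mu$ depends only on $\alpha$.*
3. *$s=k^\alpha$ and $m=n^\delta$, for any fixed $\alpha>\alpha_*$ and $\delta>0$, provided $\theta\le\theta_0(\alpha,\delta)$.*

*Every column of $P$ has $\ell_1$ norm $O(\log k)$, and every row is a multiple of a $\{0,\pm1\}$ vector.*

The exponents in cases 1 and 2 do not depend on $\theta$. The gain therefore persists when $n$ is an arbitrarily large fixed power of the number of samples. The bound on the column norms shows that the noise tolerance in (8) does not come from scaling up the matrix.

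## IV. COMPARISON WITH CONVENTIONAL AND HYBRID PROJECTIONS

Our results are asymptotic, and the finite designs are too large for meaningful simulation. We instead identify two classes of schemes that cannot achieve them.

**Proposition 2.** *Let $A$ be a real $m\times n$ matrix with at most $s$ non-zeros in each column and at most $2sn/m$ in each row.*

*(a) Suppose $n\ge2m$. If (2) holds with each $w_i$ supported on the support of $a_i$, then $s\ge1/(2\varepsilon)$.*

*(b) Suppose the rows of $A$ are orthogonal. Let $P$ consist of $A$ and $m_r$ arbitrary further rows, where $m+m_r\le n/6$. If any solver achieves (1) from $Px$ for every $x$, then*

$$\sqrt k\le2C\big(1+\sqrt6\,s+\sqrt{3m_r}\big).$$

Part (a) covers linear estimators that read only the samples containing the queried coefficient. Part (b) covers hybrids in the style of [1] whose sparse part is balanced and orthogonal. Such a hybrid needs either $\Omega(k)$ dense rows or weight $\Omega(\sqrt k)$ in its sparse part.

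Our designs belong to neither class. Their rows are strongly correlated, and their witnesses have much larger supports than their columns. The denser measurements needed for recovery are formed by the solver as linear combinations of sparse ones.

## V. CONCLUSION

When $k$ is a fixed power of $n$, uniform recovery with guarantee (1) does not require $\sqrt k$ non-zeros per column. Likewise, when $n$ is polynomial in $1/\varepsilon$, deterministic point queries do not require column weight $1/\varepsilon$. Both improvements are polynomial, explicit and stable under $\ell_1$-bounded noise.

We have not shown that the barrier can be broken with $O(k\log(n/k))$ rows. Nor do we have a matching lower bound for general matrices, so the best exponent may be smaller than $\alpha_*$.

## VI. APPENDIX

### Proof of Proposition 1

Let $Q_1,\dots,Q_D$ be the blocks of $\mathcal Q$, and let $|T|=D$. Then

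$$\sum_z a_{\mathcal Q}(z)\prod_{i\in T}z_i=\mathbb E_\xi\prod_l\xi_l^{\,1+|T\cap Q_l|}.$$

This equals one if all $D$ intersections have odd size, and zero otherwise. The sizes sum to $D$, so they are all odd exactly when $T$ is a transversal of $\mathcal Q$. Averaging over the transversals of $\mathcal P$ proves the first statement.

For the second statement, fix a cover $T$ of $\phi$ and define $\xi^i$ using $\phi'$. The inner product of $a_{\phi',F'}$ with $z\mapsto\prod_{i\in T}f_i(z_i)$ is

$$\mathbb E_\xi\Big[\prod_{c,l}\xi_{c,l}\prod_{i\in T}f_i\big(\xi^i,F'(i,\xi^i)\big)\Big].$$

If $T$ is not a cover of $\phi'$, some variable $\xi_{c,l}$ occurs in no $\xi^i$ with $i\in T$. The expectation then vanishes. If $T$ is a cover of $\phi'$, the vectors $\xi^i$, $i\in T$, are independent and together contain each variable once. The signs cancel, leaving $\prod_{i\in T}\rho_i$. Averaging over $T$ gives (5). ∎

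### Proof of Lemma 1

Given $\mathcal P$ and $\mathcal Q$, form a bipartite multigraph $G$ on their blocks. Each $i\in[d]$ gives one edge, joining the two blocks that contain it. The graph is $u$-regular, and its perfect matchings are the common transversals. Denote their number by $\operatorname{pm}(G)$.

**Step 1: a determinant bound.** Give the edges independent uniform signs, and let $X$ be the signed $D\times D$ biadjacency matrix. Distinct matchings contribute orthogonal sign monomials to $\det X$. Hence $\mathbb E(\det X)^2=\operatorname{pm}(G)$, as in [13].

The full signed adjacency matrix $M$ has $|\det M|=(\det X)^2$ and spectrum in $[-u,u]$. Thus, for any polynomial $p$ with $p(\lambda)\ge\ln|\lambda|$ on $[-u,u]$,

$$\ln\operatorname{pm}(G)\le\max_{\text{signs}}\operatorname{tr}p(M). \tag{9}$$

**Step 2: the value on a tree.** Let $\kappa_u$ be the spectral measure of the infinite $u$-regular tree [19]. For $\operatorname{Im}\tau>0$, its Stieltjes transform is

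$$\int\frac{d\kappa_u(\lambda)}{\tau-\lambda}=\frac r{1-r^2},\qquad \tau=(u-1)r+\frac1r,$$

with the branch on which $r\to0$ as $\tau\to\infty$. Integrating in $\tau$ gives

$$\int\ln(\tau-\lambda)\,d\kappa_u(\lambda)=-\ln r-\frac{u-2}2\ln(1-r^2).$$

As $\tau\to0$ along the imaginary axis, $r^2\to-1/(u-1)$. Taking real parts and using monotone convergence yields

$$I_u:=\int\ln|\lambda|\,d\kappa_u(\lambda)=\frac12\ln\frac{(u-1)^{u-1}}{u^{u-2}}.$$

Now approximate $\frac12\ln(\lambda^2+c^2)$ uniformly from above, with $c>0$ small. This gives a polynomial $p$, admissible in (9), with $\int p\,d\kappa_u\le I_u+\eta/8$. Let $g\ge1$ bound its degree, and put $B=\max_{[-u,u]}|p|$.

If the ball of radius $g$ around a vertex is a tree, the corresponding diagonal entry of $p(M)$ equals $\int p\,d\kappa_u$ for every signing. Call the other vertices *exceptional*; a pair of parallel edges counts as a cycle. Every diagonal entry of $p(M)$ has absolute value at most $B$. So, if there are $R$ exceptional vertices,

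$$\ln\operatorname{pm}(G)\le2DI_u+\eta D/4+2BR. \tag{10}$$

**Step 3: exceptional vertices are rare.** Fix $\mathcal P$. Generate $\mathcal Q$ by placing the elements $1,\dots,d$, one at a time, in uniformly random free slots, with $u$ slots per block. Call a step *bad* if the endpoints of its edge were already at distance at most $2g$.

While at least $\sqrt D$ slots are free, a step is bad with conditional probability at most $u^{2g+2}/\sqrt D$. For fixed $\zeta>0$, the probability of more than $\zeta D+\sqrt D$ bad steps is therefore at most

$$2^d\big(u^{2g+2}/\sqrt D\big)^{\zeta D}=e^{-\Omega(D\ln D)}.$$

The ball around an exceptional vertex contains a cycle of length at most $2g+1$, and the last exposed edge of that cycle is bad. Hence $R$ is at most $2u^{g+1}$ times the number of bad steps. For small enough $\zeta$, we get $2BR\le\eta D/4$ except with probability $e^{-\Omega(D\ln D)}$. In that case (10) gives

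$$u^{-D}\operatorname{pm}(G)\le e^{\eta D/2}\Big(\frac{u-1}u\Big)^{(u-1)D}\le2^{-(E_u-\eta)D}.$$

Choose $2^{CD}$ partitions independently. For large $D$, a union bound shows that this inequality holds for all pairs with positive probability. Proposition 1 completes the proof. ∎

### Proof of Lemma 2

Put $d=D^j$ and $\bar\rho=9C/2^j$. Since $\int_0^1\ln(1-r)\,dr=-1$, monotone convergence lets us fix $\zeta\in(0,1/4)$ such that

$$\int_0^1\ln\big((1-r)^{2j-1}\bar\rho+2j^2\zeta\big)\,dr\le\ln\bar\rho-(2j-2). \tag{11}$$

**Step 1: choosing the labels.** Choose $N=m^C=2^{3Cjd}$ labels independently and uniformly. We claim that, with positive probability, every pair $(\phi,F)$, $(\phi',F')$ of them satisfies

$$\sum_i\rho_i\le\bar\rho d \tag{12}$$

and, for all $c,c'\in[j]$ and all permutations $\pi$ of $[D]$,

$$\big|\{i:\phi'_{c'}(i)=\pi(\phi_c(i))\}\big|\le\zeta d. \tag{13}$$

The maps $F$ and $F'$ agree at each of their $2^jd$ arguments independently with probability $4^{-j}$. Failure of (12) requires at least $9Cd$ agreements. Its probability is at most

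$$\Big(\frac{e\,2^{-j}}{9C}\Big)^{9Cd}\le2^{-9Cjd}.$$

For (13), fix $\phi,c,c',\pi$ and a set of $\lceil\zeta d\rceil\le d/2$ indices. Expose their images under $\phi'$ one at a time. Each image has the prescribed coordinate with conditional probability at most $(d/D)/(d/2)=2/D$. So (13) fails with probability at most

$$j^2D!\,2^d(2/D)^{\zeta d}=e^{-\Omega(d\ln D)}.$$

Both probabilities are $o(N^{-2})$, which proves the claim.

**Step 2: counting degenerate edges.** Fix a pair of labels satisfying (12) and (13). The $2j$ maps $\phi_1,\dots,\phi_j,\phi'_1,\dots,\phi'_j$ define a $2j$-partite hypergraph. Each part is a copy of $[D]$, and each $i\in[d]$ is an edge whose vertices are its $2j$ images. The common covers are exactly the perfect matchings.

Given a perfect matching $T$, call an edge *degenerate* if two of its vertices lie in the same edge of $T$. For any two of the maps, say $\psi$ and $\psi'$, the matching defines a permutation $\pi$ with $\psi'=\pi\circ\psi$ on $T$. The corresponding two vertices of $i$ lie in one edge of $T$ exactly when $\psi'(i)=\pi(\psi(i))$.

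If both maps come from the same bijection, this holds for exactly $d/D\le\zeta d$ edges. Otherwise (13) applies. Hence at most $2j^2\zeta d$ edges are degenerate, whatever $T$ is.

**Step 3: the entropy bound.** Let $Z=\sum_T\prod_{i\in T}\rho_i$, summed over perfect matchings. We may assume $Z>0$. Draw $T$ with probability $Z^{-1}\prod_{i\in T}\rho_i$. Let $I_l=\{i:\phi_1(i)=l\}$, and let $T_l$ be the unique element of $T\cap I_l$. With entropy measured in nats,

$$\ln Z=H(T)+\sum_l\mathbb E\ln\rho_{T_l}.$$

Give each $l$ an independent uniform time $r_l\in[0,1]$, and reveal the $T_l$ in order of time. Let $V_l$ be the set of edges in $I_l$ that are disjoint from all edges revealed before $T_l$. Then $T_l\in V_l$.

Write $\rho(V)=\sum_{i\in V}\rho_i$. Every probability distribution $q$ on $V$ satisfies $\sum_iq_i\ln(\rho_i/q_i)\le\ln\rho(V)$. The chain rule for entropy therefore gives

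$$\ln Z\le\sum_l\mathbb E\ln\rho(V_l).$$

Condition on $T$ and on $r_l=r$. A non-degenerate edge of $I_l$ meets $T_l$ and $2j-1$ other edges of $T$. It lies in $V_l$ with probability $(1-r)^{2j-1}$. If $I_l$ contains $n_l(T)$ degenerate edges, then

$$\mathbb E[\rho(V_l)\mid T,\ r_l=r]\le(1-r)^{2j-1}\rho(I_l)+n_l(T).$$

Apply Jensen's inequality, first over the other times and then over $l$. Using (12), Step 2 and (11), we obtain

$$\ln Z\le D\int_0^1\ln\Big(\frac dD\big[(1-r)^{2j-1}\bar\rho+2j^2\zeta\big]\Big)dr\le D\ln\big(D^{j-1}\bar\rho\,e^{-(2j-2)}\big).$$

Since $D!\ge(D/e)^D$, the inner product (5) is at most

$$\big(\bar\rho\,e^{-(j-1)}\big)^D\le\big(25C(2e)^{-j}\big)^D.$$

Finally, the number of rows is $(2^j4^j)^d=m$. ∎

### Proof of Lemma 3

At most $2^LN^{(1-\gamma)L}$ words of $[N]^L$ agree with a given word in $\gamma L$ or more positions. Greedy selection therefore finds at least $(N^\gamma/2)^L$ words, any two of which agree in fewer than $\gamma L$ positions.

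To a selected word $(i_1,\dots,i_L)$, assign the column $a_{i_1}\otimes\cdots\otimes a_{i_L}$ and the witness $w_{i_1}\otimes\cdots\otimes w_{i_L}$. Inner products multiply, so distinct words have interference at most $\varepsilon_0^{(1-\gamma)L}\le\varepsilon$. Both $N^L$ and $m_0^L$ are polynomial in $1/\varepsilon$, and hence so is the running time. ∎

### Proof of Theorem 1

The finite designs used below depend only on the fixed parameters, so they can be found by exhaustive search. Note also that Lemma 3 supplies at least $\varepsilon^{-C}$ columns whenever $N^\gamma/2\ge\varepsilon_0^{-C}$.

(a) Choose $\gamma,\eta'\in(0,1)$ such that

$$\frac1{(1-\gamma)(E_u-\eta')}\le\frac1{E_u}+\eta.$$

Lemma 1 gives a design with $s_0=2^D$, $m_0=s_0^u$, $\varepsilon_0=2^{-(E_u-\eta')D}$ and $N=2^{C'D}$. Take $C'$ large enough that $N^\gamma/2\ge\varepsilon_0^{-C}$, and apply Lemma 3.

(b) Choose $\gamma\in(0,1/2)$ with $2\alpha(1-\gamma)\log(2e)>1$, and an integer $C_1$ with $\gamma C_1\ge1+4/\delta$. Then choose $j$ so large that $2^j\ge9C_1$ and

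$$b:=\log\frac{(2e)^j}{25C_1}\ge\frac j{2\alpha(1-\gamma)}.$$

For every large $D$, Lemma 2 gives a design with

$$s_0=2^{jD},\qquad \varepsilon_0=2^{-bD},\qquad m_0=2^{3jD^j},\qquad N=m_0^{C_1}.$$

Put $R(D)=\log m_0/\log(1/\varepsilon_0)=3jD^{j-1}/b$. This tends to infinity, and $R(D+1)/R(D)\to1$. So, for every sufficiently large $C$, some admissible $D$ satisfies $\delta C/4\le R(D)\le\delta C/2$. For this $D$,

$$N^\gamma/2\ge m_0^{4/\delta}\ge\varepsilon_0^{-C}.$$

Lemma 3 now gives $s=O(\varepsilon^{-j/((1-\gamma)b)})=O(\varepsilon^{-2\alpha})$ and $m=O(\varepsilon^{-R(D)/(1-\gamma)})=O(\varepsilon^{-\delta C})$. ∎

### Proof of Lemma 4

Let $h\in\mathbb R^n$, and let $h_1^*\ge h_2^*\ge\cdots$ be the magnitudes of its entries. If $J\in\mathcal J_t$ contains the index of one of the $t$ largest entries, then (2) gives

$$h_t^*\le\varepsilon_t\|h_J\|_1+\|A_th_J\|_1.$$

At least $\Delta_tt/2$ members of $\mathcal J_t$ have this property. Summing over them and dividing by $\Delta_t$ gives

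$$th_t^*/2\le\varepsilon_t\|h\|_1+\|P_th\|_1.$$

The entries with ranks in $[t,2t)$ therefore have Euclidean norm at most

$$\sqrt t\,h_t^*\le2\|h\|_1/\sqrt K+2\|P_th\|_1.$$

The entries of rank at least $K$ have squared norm at most $h_K^*\|h\|_1\le\|h\|_1^2/K$. Adding the bounds for all these groups gives

$$\|h\|_2\le\frac{2\log K+1}{\sqrt K}\|h\|_1+2\|Ph\|_1\le\frac{\|h\|_1}{4\sqrt k}+2\|Ph\|_1. \tag{14}$$

Now take $h=\hat x-x$, and let $S$ index the $k$ largest entries of $x$. Feasibility gives $\|Ph\|_1\le2\nu$. Optimality gives $\|h_{S^c}\|_1\le\|h_S\|_1+2\sigma_k(x)$, and so

$$\|h\|_1\le2\sqrt k\,\|h\|_2+2\sigma_k(x).$$

Substituting both bounds in (14) proves (8). ∎

### Proof of Theorem 2

We use the following consequence of [20, Theorem 1.3]. For fixed $\eta>0$ and $2\le t\le n$, one can construct in polynomial time a bipartite graph with $n$ left vertices, left degree $\Delta_t\le(\log n)^{O(1)}$, and at most $\Delta_t^2t^{1+\eta}$ right vertices. In this graph, every $t$ left vertices have at least $\Delta_tt/2$ neighbors.

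Let $\mathcal J_t$ consist of the neighborhoods of the right vertices, counted with multiplicity. For $t=1$, take $\mathcal J_1=\{[n]\}$ and $\Delta_1=1$. We have $K=k^{1+o(1)}\le n$ and $\Delta_t=k^{o(1)}$. The matrix $P$ of Section II-B then has

$$\text{weight}\le k^{o(1)}\max_ts_t,\qquad \text{rows}\le k^{o(1)}\max_tt^{1+\eta}m_t. \tag{15}$$

Its columns have $\ell_1$ norm at most $\log K$, and its rows are multiples of $\{0,\pm1\}$ vectors. Lemma 4 gives (8). It remains to choose the designs.

**Cases 1 and 2.** Suppose that for every fixed $C$ and all $n\le\varepsilon^{-C}$, we have designs with

$$s=O(\varepsilon^{-2a}),\qquad m=O(\varepsilon^{-2b}),\qquad b\ge1. \tag{16}$$

Take $\eta<1/2$ and $\varepsilon_t=\min\{\sqrt{t/K},\,k^{-\eta}\}$. Then $n\le\varepsilon_t^{-1/(\theta\eta)}$, so (16) applies. By (15), the weight is at most $k^{a+o(1)}$ and the number of rows is at most $k^{b+\eta+2\eta b+o(1)}$. Since $\eta$ can be arbitrarily small, it suffices to obtain (16) with $a$ and $b$ strictly below the desired exponents.

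For case 2, apply Theorem 1(a) with $u$ so large that $1/(2E_u)<\alpha$.

For case 1, apply Theorem 1(a) twice: with $u=2$ at accuracy $\varepsilon^{1-14\beta}$, and with $u=3$ at accuracy $\varepsilon^{14\beta}$. Take Kronecker products of corresponding columns and of corresponding witnesses. Weights, row counts and accuracies all multiply. Up to arbitrarily small additive errors, the resulting exponents are

$$2a=1-14\beta(1-1/E_3)<1-2.03\beta,$$

$$2b=2+14\beta(3/E_3-2)<2+7.91\beta.$$

Thus we may take $a<1/2-\beta$ and $b<1+4\beta$.

**Case 3.** Choose $\alpha'\in(\alpha_*,\alpha)$. Let $\theta\le\delta/8$ be small enough that $C=2/\theta\ge C_0(\alpha',\delta/2)$. Take $\varepsilon_t=K^{-1/2}$ for every $t$, so that $n\le\varepsilon_t^{-C}$. Theorem 1(b) gives

$$s_t=O(K^{\alpha'}),\qquad m_t=O(K^{\delta/(2\theta)})=n^{\delta/2+o(1)}.$$

With $\eta=1$, (15) bounds the weight by $k^{\alpha'+o(1)}\le k^\alpha$. It bounds the number of rows by $n^{2\theta+\delta/2+o(1)}\le n^\delta$. ∎

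### Proof of Proposition 2

(a) The matrix $M=(\langle w_i,a_{i'}\rangle)_{i,i'}$ has rank at most $m$ and trace $n$. Hence $\|M\|_F^2\ge n^2/m$. Each row of $M$ has at most $2s^2n/m$ non-zeros, so

$$\frac{n^2}m\le n+\frac{2s^2n^2\varepsilon^2}m.$$

Since $n\ge2m$, this gives $s^2\varepsilon^2\ge1/4$.

(b) Let $\Pi$ be the orthogonal projection onto the row space of $A$, and let $\Pi+\Pi'$ be the one onto the row space of $P$. Then $\Pi'$ is an orthogonal projection of rank at most $m_r$. By Markov's inequality, some $i$ has both $\Pi_{ii}\le3m/n$ and $\Pi'_{ii}\le3m_r/n$. The vector $h=(I-\Pi-\Pi')\mathbf 1_i$ lies in $\ker P$ and has $h_i\ge1/2$.

Because the rows of $A$ are orthogonal, $\Pi\mathbf 1_i$ has at most $2s^2n/m$ non-zeros. The Cauchy–Schwarz inequality gives

$$\|h\|_1\le1+\sqrt{(2s^2n/m)\Pi_{ii}}+\sqrt{n\Pi'_{ii}}\le1+\sqrt6\,s+\sqrt{3m_r}.$$

A solver satisfying (1) must return zero when all samples are zero. Applying (1) to $h$ then gives $1/2\le\|h\|_2\le C\|h\|_1/\sqrt k$, which is the claim. ∎
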